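\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Pen}{\mathcal{P}_{\rho}}
\newcommand{\Lag}{\mathcal{L}_{\rho}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\eps}{\epsilon}

\title{Sharp complexity of linearized quadratic penalty for smooth
optimization with nonlinear equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a nonconvex function with compact level sets,
subject to $m$ nonlinear equations in $n$ variables. El Bourkhissi and Necoara
proved that their linearized quadratic penalty (LQP) method finds an $\eps$
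first-order solution in $\Oh(\eps^{-2.5})$ iterations under LICQ. We show that,
with a constant lower bound on its regularization parameter, the same method
needs $\Oh(\eps^{-\kappa})$ iterations, where $\kappa=\min\{2,1+(n-m-1)/p\}$ and
the $p$th derivatives of the data are locally Lipschitz. The method evaluates
only first derivatives and does not know $p$. Without any constraint
qualification, larger parameters give the exponent $\min\{3,2+2(n-1)/p\}$.
Thus, for $C^\infty$ data, the exponents are arbitrarily close to $1$ and $2$,
respectively. Finally, we construct examples showing that both exponents are
exact for all $n$, $m$ and $p$.
\end{abstract}

\section{Introduction}

Nonlinear equality constraints are common in control, statistics and learning.
The data of such problems are often much smoother than the analysis of
first-order methods assumes. This paper shows that a first-order penalty method
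profits automatically from that smoothness, and determines by how much.

\medskip
\noindent\textit{Related work:}
The LQP method was introduced by El Bourkhissi and Necoara \cite{EN}. Each trial
step solves one linear system. Their main result \cite[Theorem 1]{EN} gives an
$\eps$ first-order solution in $\Oh(\eps^{-2.5})$ iterations, assuming compact
level sets, locally Lipschitz first derivatives and the linear independence
constraint qualification (LICQ). Under comparable regularity conditions, the
bound $\Oh(\eps^{-2})$ is attained by an exact penalty method \cite{CGT11} and
by linearized augmented Lagrangian methods \cite{ENal,LDWW}. Other recent
analyses of penalty methods are \cite{ENq,GG}. Without a constraint
qualification, the scheme of \cite{BGMST} needs $\Oh(\eps^{-3})$ evaluations if
it uses first derivatives, and $\Oh(\eps^{-1-2/p})$ if it evaluates all
derivatives up to order $p$.

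\medskip
\noindent Extra smoothness is usually exploited by changing the algorithm.
Momentum gives $\widetilde{\Oh}(\eps^{-7/4})$ on manifolds \cite{CB}, and
Hessians give $\Oh(\eps^{-3/2})$; see \cite{DO} and its references. If constants
must be independent of the dimension, then already for unconstrained problems the
exponent $2$ is optimal under Lipschitz gradients \cite{CDHS}. In that setting,
deterministic first-order methods cannot go below $5/3$ at any order of
smoothness \cite{Zhou}. The slow examples for steepest descent in \cite{CGT10}
have low dimension, but their iterates are unbounded.

\medskip
\noindent Two lines of work avoid these barriers. In fixed dimension, methods
that search grids beat the exponent $2$ on a box \cite{Vav,BM,HZ}; see
\cite{Fixed} for recent upper and lower bounds. For definable functions, bounded
gradient trajectories have finite length \cite{Kur}, and Josz \cite{Josz} used
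length estimates to obtain an $o(1/k)$ rate for the smallest gradient in
unconstrained gradient descent. The Kurdyka--{\L}ojasiewicz rates in \cite{EN}
belong to this second line. They are local, and their constants depend on the
penalty parameter, hence on $\eps$.

\medskip
\noindent Our main tool comes from Yomdin's quantitative Sard theorem
\cite{Yom,YC}. We borrow his technique of bounding near-critical values through
Taylor polynomials on small balls. Our examples adapt the recursive idea behind
Whitney's function that is nonconstant on an arc of critical points \cite{Whi}.

\medskip
\noindent\textit{Contributions:}
Let $d=n-m$, let the $p$th derivatives of the data be locally Lipschitz, and put
\begin{equation}\label{exponents}
\kappa=\min\Big\{2,\;1+\frac{d-1}{p}\Big\},\qquad
\kappa_0=\min\Big\{3,\;2+\frac{2(n-1)}{p}\Big\}.
\end{equation}
The setting of \cite{EN} is $p=1$.
\begin{itemize}
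\item[(i)] Under LICQ, all but $\Oh(\eps^{-\kappa})$ iterates of LQP are $\eps$
first-order solutions (Theorem \ref{thm1}). This improves \cite{EN} for every
$p$. It improves the exponent $2$ of \cite{CGT11,ENal,LDWW} when $p\ge d$. When
$p>2(d-1)$, it also improves the exponents $7/4$ and $3/2$ of accelerated and
second-order methods.
\item[(ii)] Without a constraint qualification, the bound is
$\Oh(\eps^{-\kappa_0})$ (Theorem \ref{thm2}). When $p>4(n-1)$, it is smaller
than the bound proved in \cite{EN} with LICQ.
\item[(iii)] The exponent need not depend on $d$. It is $1$ for semialgebraic
data, and also in expectation after a random linear perturbation of the
objective. Both statements need only $p=1$. For $p\ge2$, one can replace $d$ by
a positive bound on the nullity of the reduced Hessian (Theorem \ref{thm3}).
\item[(iv)] The exponents $\kappa$ and $\kappa_0$ are exact for LQP with the
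stated parameters (Theorem \ref{thm4}).
\end{itemize}

\noindent Applying Yomdin's theorem directly to the penalty function would lose
powers of the penalty parameter. Our key step is to work with a regularized
Lagrangian instead. There the penalty parameter multiplies only a polynomial
term, so it does not enter the Taylor error.

\medskip
\noindent The scope of these results should be kept in mind. For $p<d$, the
exponent in (i) only equals the one known for other methods, and (iv) shows that
LQP does no better. Below the exponents $2$ and $3$, our constants depend on the
dimension. We do not claim optimality among all algorithms, since global grid
searches can use fewer evaluations.

\medskip
\noindent Section \ref{sec2} states the assumptions and two geometric tools.
Section \ref{sec3} recalls the method, Section \ref{sec4} proves the upper
bounds, and Section \ref{sec5} gives the matching examples. The lemmas are
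proved in the Appendix, except Lemma \ref{lem:sa}, which is quoted.

\section{Problem formulation and preliminaries}\label{sec2}

Let $f:\R^n\to\R$ and $F:\R^n\to\R^m$, with $1\le m<n$. The problem and its
quadratic penalty function are
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad F(x)=0,
\qquad\qquad \Pen(x)=f(x)+\frac{\rho}{2}\|F(x)\|^2 .
\end{equation}
We write $J_F$ for the Jacobian of $F$, $B(z,r)$ for a closed Euclidean ball,
and $e_i$ for the coordinate vectors. Throughout, $0<\eps\le1/2$.

\begin{assumption}\label{as1}
The level sets of $f$ are compact, and the starting point satisfies
$\Pen(x_0)\le\alpha$, with $\alpha$ independent of $\eps$.
\end{assumption}

\begin{assumption}\label{as2}
For some integer $p\ge1$, the functions $f$ and $F$ are of class $C^p$ and their
$p$th derivatives are locally Lipschitz.
\end{assumption}

\begin{assumption}[LICQ]\label{as3}
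The iterates lie in a compact set $\mathcal S$ on which
$\sigma_{\min}(J_F(x))\ge\sigma>0$, with $\mathcal S$ and $\sigma$ independent
of $\eps$.
\end{assumption}

\begin{remark}
For $p=1$, these assumptions cover the setting of \cite[Theorem 1]{EN}. There,
$f(x_0)\le\bar\alpha$ and $\|F(x_0)\|^2\le2c_0/\rho$, so one can take
$\alpha=\bar\alpha+c_0$. The method decreases $\Pen$, so its iterates satisfy
$f\le\alpha$ and $\|F\|=\Oh(\rho^{-1/2})$. By compactness, Assumption \ref{as3}
therefore holds for large $\rho$ whenever LICQ holds at the feasible points with
$f\le\alpha$.
\end{remark}

\noindent Define
\[
\Delta=\alpha-\min f,\qquad M_f=\max_{f(x)\le\alpha}\|\nabla f(x)\|,\qquad
R=(2\Delta+M_f^2)^{1/2}.
\]
Fix a closed ball $\mathcal B$ containing all points within distance $R$ of
$\{f\le\alpha\}$. We may assume that $\mathcal S\subseteq\mathcal B$. Let
$H\ge1$ bound, on $\mathcal B$, the derivatives of $f$ and $F$ of orders
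$1,\dots,p$ and their Lipschitz constants. Unless stated otherwise, $C$ and the
constants in $\Oh(\cdot)$ depend only on $n,p,\Delta,H$, the radius of
$\mathcal B$, the backtracking factor $\mu$ below and, when Assumption \ref{as3}
is used, on $\sigma$.

\begin{definition}
A point $x$ is an $\eps$ first-order solution of \eqref{problem} if, for some
$\lambda\in\R^m$,
\[
\|\nabla f(x)+J_F(x)^T\lambda\|\le\eps\quad\text{and}\quad\|F(x)\|\le c\,\eps,
\]
where $c$ is a fixed constant independent of $\eps$.
\end{definition}

\noindent A family of sets $\{A_w\}$ is called semialgebraic if
$\{(w,a):a\in A_w\}$ is a semialgebraic set. The following fact is classical;
see \cite{Yom} and \cite[Chapter 4]{YC}.

\begin{lemma}\label{lem:sa}
For every semialgebraic family $\{A_w\}$ of subsets of the unit ball of $\R^N$
there is an integer $\nu$ with the following property. Each $A_w$ has at most
$\nu$ connected components, and any two points of one component are joined in
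$A_w$ by a curve of length at most $\nu$.
\end{lemma}

\noindent Let $Q$ be a $C^1$ function. Integrating along these curves gives
\begin{equation}\label{intervals}
\|\nabla Q\|\le\gamma\ \text{ on }A_w
\quad\Longrightarrow\quad
Q(A_w)\text{ is covered by $\nu$ intervals of length }\nu\gamma .
\end{equation}
Our second tool is an elementary covering estimate.

\begin{lemma}\label{lem:cover}
Let $\Phi$ be a map with Lipschitz Jacobian on a ball of $\R^N$. Let $Z$ be a
subset of this ball on which $J_\Phi$ has at least $N-q$ singular values not
smaller than some $\sigma'>0$. Fix $c>0$. Then, for $0<r\le1$, the set
$\{z\in Z:\|\Phi(z)\|\le cr\}$ is a union of $\Oh(r^{-q})$ sets of diameter at
most $r$. The constant depends only on $N,c,\sigma'$, the radius and the
Lipschitz constant.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\section{The linearized quadratic penalty method}\label{sec3}

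For $\beta>0$, let $s(x,\beta)$ be the minimizer over $s$ of the model
\begin{equation}\label{model}
f(x)+\langle\nabla f(x),s\rangle+\frac\rho2\|F(x)+J_F(x)s\|^2
+\frac\beta2\|s\|^2 .
\end{equation}
This step and its associated multiplier are
\begin{equation}\label{step}
s(x,\beta)=-\big(\rho J_F(x)^TJ_F(x)+\beta I\big)^{-1}\nabla\Pen(x),\qquad
\lambda(x,\beta)=\rho\big(F(x)+J_F(x)s(x,\beta)\big).
\end{equation}
The step $s=s(x,\beta)$ is accepted if
\begin{equation}\label{descent}
\Pen(x+s)\le\Pen(x)-\frac\beta2\|s\|^2 .
\end{equation}
Algorithm \ref{alg} is the method of \cite[Algorithm 1]{EN} with the
backtracking rule of \cite[Algorithm 2]{EN}.

\begin{algorithm}[ht]
\caption{LQP method with backtracking \cite{EN}}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_0$, $\rho\ge1$, $\mu>1$ and $1\le\ub\le\sqrt\rho$. Set
$\beta_0=\ub$.
\For{$k=0,1,\dots$}
\State $\beta\gets\max\{\beta_k/\mu,\ub\}$
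\While{\eqref{descent} fails for $x=x_k$ and $s=s(x_k,\beta)$}
\State $\beta\gets\mu\beta$
\EndWhile
\State $\beta_{k+1}\gets\beta$, \quad $x_{k+1}\gets x_k+s(x_k,\beta)$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent We write $s_k=x_{k+1}-x_k$, $\lambda_{k+1}=\lambda(x_k,\beta_{k+1})$
and $P_k=\Pen(x_k)$. The next lemma is a variant of the descent lemma of
\cite{EN} that keeps the multiplier explicit.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as1} and \ref{as2} hold, let $\Pen(x)\le\alpha$ and let
$\beta\ge1$. Then $s=s(x,\beta)$ and $\lambda=\lambda(x,\beta)$ satisfy
\begin{equation}\label{opt}
\nabla f(x)+J_F(x)^T\lambda+\beta s=0,\qquad
\|\lambda\|^2/\rho+\beta\|s\|^2\le R^2 .
\end{equation}
Moreover, \eqref{descent} holds whenever
\begin{equation}\label{suff}
\beta\ge H(1+\|\lambda\|)+\rho H^2\|s\|^2/4 .
\end{equation}
Algorithm \ref{alg} is well defined, all its trial values of $\beta$ are
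$\Oh(\sqrt\rho)$, and its first $k$ iterations use at most
$2k+\Oh(1+\log\rho)$ trial steps.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\noindent In particular, we always have
\begin{equation}\label{sum}
P_k-P_{k+1}\ge\frac{\ub}{2}\|s_k\|^2,\qquad
\sum_{k\ge0}(P_k-P_{k+1})\le\Delta .
\end{equation}
Under LICQ, large values of $\beta$ are rarely needed.

\begin{lemma}\label{lem:beta}
Under Assumptions \ref{as1}--\ref{as3}, we have $\|\lambda_{k+1}\|\le C$ for all
$k$, and $\beta_{k+1}\le C\ub$ for all but $\Oh(\rho)$ indices $k$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\section{Convergence analysis}\label{sec4}

We bound the number of iterates, along the whole sequence, that fail the
stationarity test:
\[
K(\eps)=\big|\{k\ge1:\ \|\nabla\Pen(x_k)\|>\eps\}\big| .
\]
The test is then met within $K(\eps)+1$ iterations. We treat two regimes. In
each, $\Lambda$ describes the size of the multipliers.
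\begin{itemize}
\item[(A)] Assumptions \ref{as1}--\ref{as3} hold, $\rho=\eps^{-1}$,
$1\le\ub\le\sqrt\rho$ and $\Lambda=1$.
\item[(B)] Assumptions \ref{as1} and \ref{as2} hold, $\rho=\eps^{-2}$ and
$\ub=\Lambda=\sqrt\rho$.
\end{itemize}
Fix a constant $\Gamma\ge1$ that exceeds $R$ and the constants in Lemmas
\ref{lem:step} and \ref{lem:beta}, the latter only in regime (A). We call
iteration $k$ \emph{regular} if
\[
\beta_{k+1}\le\Gamma\ub,\qquad\|\lambda_{k+1}\|\le\Gamma\Lambda,\qquad
\rho\|s_k\|^2\le\ub .
\]
Regular iterations produce near-critical points of the regularized Lagrangian
\[
\Lag(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle-\frac1{2\rho}\|\lambda\|^2 .
\]

\begin{lemma}\label{lem:res}
In both regimes, $\nabla\Pen(x_k)\to0$ and all but $\Oh(\eps^{-1})$ iterations
are regular. At a regular iteration, the pair $z=(x_{k+1},\lambda_{k+1})$
satisfies
\begin{equation}\label{res}
\|\nabla_x\Lag(z)\|\le C\ub\|s_k\|,\quad
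\|\nabla_\lambda\Lag(z)\|\le C\|s_k\|^2,\quad
|P_{k+1}-\Lag(z)|\le C\ub\|s_k\|^2 .
\end{equation}
If in addition $\|\nabla\Pen(x_{k+1})\|>\eps$, then $\ub\|s_k\|\ge c_1\eps$ for
a constant $c_1>0$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\noindent We group the regular iterations by step length:
\[
\mathcal I(t)=\{k:\ k\text{ is regular and }t/2<\|s_k\|\le t\}.
\]
The next lemma is the core of the analysis. It says that the steps of this class
that end in a suitable set of diameter $r$ have total length $\Oh(r)$, uniformly
in $\rho$.

\begin{lemma}\label{lem:count}
In either regime, let $0<t\le r\le1$ satisfy $\Lambda r^p\le\ub t$, and let
$Z\subseteq\mathcal B$ have diameter at most $r$. Then
\[
|\{k\in\mathcal I(t):x_{k+1}\in Z\}|\le C\,r/t .
\]
If $f$ and $F$ are semialgebraic, then $|\mathcal I(t)|=\Oh(1/t)$ for $0<t\le1$,
with a constant that also depends on $f$ and $F$.
\end{lemma}
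\begin{proof}See Appendix.\end{proof}

\subsection{Global convergence rates}

\begin{theorem}[Complexity under LICQ]\label{thm1}
Let Assumptions \ref{as1}--\ref{as3} hold, and run Algorithm \ref{alg} with
$\rho=\eps^{-1}$ and $1\le\ub\le\sqrt\rho$. Then
\[
K(\eps)=\Oh\big(\ub\,\eps^{-\kappa}\big),\qquad
\kappa=\min\Big\{2,\;1+\frac{n-m-1}{p}\Big\}.
\]
In particular, for $\ub=1$, all but $\Oh(\eps^{-\kappa})$ iterates are $\eps$
first-order solutions. Every limit point $x^*$ of the iterates satisfies
$\nabla f(x^*)+J_F(x^*)^T\lambda^*=0$ with $\lambda^*=\rho F(x^*)$, and
$\|F(x^*)\|\le M_f\eps/\sigma$.
\end{theorem}

\begin{proof}
The $\Oh(\eps^{-1})$ irregular iterations fit within the claimed bound. By Lemma
\ref{lem:res}, it remains to count the regular iterations with
$\ub\|s_k\|\ge c_1\eps$. Each of them decreases $P_k$ by at least
$c_1^2\eps^2/(2\ub)$. Hence \eqref{sum} gives
\begin{equation}\label{two}
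K(\eps)=\Oh(\ub\,\eps^{-2}).
\end{equation}

We now prove the second bound. By \eqref{sum}, at most $2\Delta\ub$ iterations
have $\ub\|s_k\|>1$. Each remaining iteration belongs to a class
$\mathcal I(t_j)$, where
\[
t_j=2^{-j}/\ub,\qquad j\ge0,\qquad 2^{-j}\ge c_1\eps .
\]
Put $r_j=2^{-j/p}$. Then $t_j\le r_j\le1$, $r_j^p=\ub t_j$ and
$r_j\ge c_1\eps$. Since $\nabla_\lambda\Lag(x,\lambda)=F(x)-\lambda/\rho$, the
second inequality in \eqref{res} yields
\begin{equation}\label{shell}
\|F(x_{k+1})\|\le\Gamma\eps+Ct_j^2\le Cr_j\qquad\forall k\in\mathcal I(t_j).
\end{equation}
Apply Lemma \ref{lem:cover} with $\Phi=F$, $Z=\mathcal S$ and $q=d$. It places
these points $x_{k+1}$ in $\Oh(r_j^{-d})$ sets of diameter at most $r_j$.
Applying Lemma \ref{lem:count} to each set, we obtain
\[
|\mathcal I(t_j)|\le C\,r_j^{1-d}/t_j=C\,\ub\,2^{\,j(1+(d-1)/p)} .
\]
The sum of this geometric sequence over $2^{j}\le1/(c_1\eps)$ is
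$\Oh(\ub\,\eps^{-1-(d-1)/p})$. Together with \eqref{two}, this proves the bound
on $K(\eps)$.

Finally, $\nabla\Pen(x)=\nabla f(x)+J_F(x)^T\rho F(x)$. At iterates and at their
limit points, Assumption \ref{as3} therefore gives
\[
\sigma\rho\|F(x)\|\le M_f+\|\nabla\Pen(x)\| .
\]
So an iterate that passes the test is an $\eps$ first-order solution with
multiplier $\rho F(x_k)$. The claim on limit points follows from the same
inequality and $\nabla\Pen(x_k)\to0$.
\end{proof}

\begin{remark}
The constant in \eqref{two} does not depend on the dimension. The choice
$\ub=\sqrt\rho$ of \cite{EN} gives $\Oh(\eps^{-1/2-\kappa})$, which recovers the
exponent $5/2$ when $p<d$. The better choice $\ub=1$ requires no knowledge of
the problem constants.
\end{remark}

\noindent We now drop Assumption \ref{as3}. With the larger penalty below,
Assumption \ref{as1} requires $\|F(x_0)\|=\Oh(\eps)$.

\begin{theorem}[Complexity without a constraint qualification]\label{thm2}
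Let Assumptions \ref{as1} and \ref{as2} hold, and run Algorithm \ref{alg} with
$\rho=\eps^{-2}$ and $\ub=\sqrt\rho$. Then $K(\eps)=\Oh(\eps^{-\kappa_0})$, with
$\kappa_0$ as in \eqref{exponents}, and all but $\Oh(\eps^{-\kappa_0})$ iterates
are $\eps$ first-order solutions.
\end{theorem}

\begin{proof}
Since $P_k\le\alpha$, every iterate satisfies
$\|F(x_k)\|\le\sqrt{2\Delta}\,\eps$. It is therefore enough to bound $K(\eps)$.
By Lemma \ref{lem:res}, we need only count the regular iterations with
$\|s_k\|\ge c_1\eps^2$. By \eqref{sum}, there are $\Oh(\eps^{-3})$ of them.

Regularity also gives $\|s_k\|^2\le\eps<1$. So these iterations lie in the
classes $\mathcal I(t)$ with $t=2^{-j}\in[c_1\eps^2,1]$. For such $t$, put
$r=t^{1/p}$. Then $t\le r\le1$ and $\Lambda r^p=\ub t$. Split $\mathcal B$ into
$\Oh(r^{-n})$ sets of diameter at most $r$. Lemma \ref{lem:count} gives
$|\mathcal I(t)|\le Ct^{-1-(n-1)/p}$, and the sum over $t$ is
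$\Oh(\eps^{-2-2(n-1)/p})$.
\end{proof}

\noindent For a problem with $C^\infty$ data, the two theorems hold for every
$p$. They give $\Oh(\eps^{-1-\eta})$ and $\Oh(\eps^{-2-\eta})$ iterations,
respectively, for every $\eta>0$.

\subsection{Improved rates under additional structure}

The dimension enters the exponent only through the number of sets needed to
cover the iterates. We give three situations in which this number is smaller.
The third is a quantitative counterpart of the generic nondegeneracy of KKT
points \cite{SR}.

\begin{theorem}\label{thm3}
Consider the setting of Theorem \ref{thm1} with $\ub=1$.
\begin{enumerate}[(i)]
\item If $f$ and $F$ are semialgebraic, then $K(\eps)=\Oh(\eps^{-1})$. In the
setting of Theorem \ref{thm2}, such data give $K(\eps)=\Oh(\eps^{-2})$.
\item Let $p\ge2$ and $q\ge1$. Suppose that, at each KKT pair $(x,\lambda)$ with
$x\in\mathcal S$, the Hessian of $f+\langle\lambda,F\rangle$, as a quadratic
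form on $\ker J_F(x)$, has nullity at most $q$. Then
$K(\eps)=\Oh(\eps^{-1-(q-1)/p})$.
\item Let $p=1$ and $0<\delta\le1$. Suppose that the objectives
$f+\langle v,\cdot\rangle$, $\|v\|\le\delta$, satisfy Assumptions
\ref{as1}--\ref{as3} with common $x_0,\mathcal B,H,\mathcal S,\sigma$ and a
common bound on $\Delta$. If $v$ is uniform in $B(0,\delta)$, then on the
perturbed problem
\[
\mathbb E\,K(\eps)=\Oh\big(\eps^{-1}+\delta^{-d}\log(1/\eps)\big).
\]
\end{enumerate}
In (i) and (ii), the constants may depend on the particular problem.
\end{theorem}

\begin{proof}
(i) In the proofs of Theorems \ref{thm1} and \ref{thm2}, use the bound
$|\mathcal I(t)|=\Oh(1/t)$ from Lemma \ref{lem:count}. Summing over dyadic
$t\ge c_1\eps$ and $t\ge c_1\eps^2$, respectively, gives the two claims.

(ii) Let $\Phi(x,\lambda)=(\nabla f(x)+J_F(x)^T\lambda,\,F(x))$. Its Jacobian is
the KKT matrix, which is locally Lipschitz. Under LICQ, this matrix has the same
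nullity as the reduced Hessian. By compactness, there are $r',\sigma'>0$ such
that $J_\Phi$ has at least $n+m-q$ singular values not smaller than $\sigma'$ on
\[
Z=\{z\in\mathcal S\times B(0,\Gamma):\|\Phi(z)\|\le r'\}.
\]
For $k\in\mathcal I(t_j)$, \eqref{res} and \eqref{shell} give
$\|\Phi(x_{k+1},\lambda_{k+1})\|\le Cr_j$. If $Cr_j\le r'$, Lemma
\ref{lem:cover} shows that the points $x_{k+1}$ lie in $\Oh(r_j^{-q})$ sets of
diameter at most $r_j$. If $Cr_j>r'$, then $\Oh(1)$ such sets cover
$\mathcal B$. The proof of Theorem \ref{thm1} now applies with $q$ in place of
$d$.

(iii) Here $r_j=t_j$. The $\Oh(t_j^{-d})$ sets used in the proof of Theorem
\ref{thm1} cover $\{x\in\mathcal S:\|F(x)\|\le Ct_j\}$ and can be chosen
independently of $v$. By Lemma \ref{lem:count}, each accounts for $\Oh(1)$
indices of $\mathcal I(t_j)$. Fix a point $z$ in one of these sets, and let
$\Pi$ be the orthogonal projector onto the $d$-dimensional space $\ker J_F(z)$.
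If the set contains $x_{k+1}$ for some $k\in\mathcal I(t_j)$, then \eqref{res}
and Lipschitz continuity give
\[
\|\Pi(\nabla f(z)+v)\|\le\|\nabla f(z)+v+J_F(z)^T\lambda_{k+1}\|\le Ct_j .
\]
The density of $\Pi v$ is $\Oh(\delta^{-d})$, so this event has probability
$\Oh((t_j/\delta)^d)$. Hence
$\mathbb E|\mathcal I(t_j)|=\Oh(\delta^{-d})$. There are $\Oh(\log(1/\eps))$
classes, and the iterations outside them contribute $\Oh(\eps^{-1})$ to
$K(\eps)$.
\end{proof}

\section{Worst-case examples}\label{sec5}

We now build functions on which the method must cross a large number of small
balls, with a tiny slope in each. Given $h_0>0$, call $\{y^i\}_{i\ge0}$ an
\emph{$h$-sequence for $g$} if, as long as $y^0,\dots,y^i\in B(0,3)$,
\[
y^{i+1}=y^i-h\big(\nabla g(y^i)+\xi^i\big),\qquad
\|\xi^i\|\le h_0\|\nabla g(y^i)\| .
\]

\begin{lemma}\label{lem:gadget}
Let $N\ge2$ and $0<\eta<1$. There are $\theta,\tau,h_0,c_2\in(0,1)$ and
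$C^\infty$ functions $g_J:\R^N\to\R$, $J\ge0$, with the following properties,
where $r=\theta^J$.
\begin{enumerate}[(a)]
\item For all $j\ge0$, $\|D^jg_J\|\le C_j\max\{1,r^{N-j}\}$ on $B(0,5)$, with
$C_j$ independent of $J$.
\item Let $0<h\le h_0$, and let $\{y^i\}$ be an $h$-sequence for $g_J$ with
$\|y^0+2e_1\|\le\tau$. There is an index $I$ with $\|y^I-2e_1\|\le2\tau$ such
that
\[
y^i\in B(0,3)\quad\text{and}\quad\|\nabla g_J(y^i)\|\ge c_2r^{N-1}
\qquad\forall i\le I .
\]
Moreover, $\nabla g_J(y^i)=-r^{N-1}e_1$ for at least $r^{2-2N+\eta}/h$ indices
$i<I$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}[Sharpness]\label{thm4}
Fix $n>m\ge1$, $p\ge1$ and $0<\eta<1$. There is $c>0$ such that, for each
sufficiently small $\eps$, the following problems exist. They are feasible, have
$C^\infty$ data, and their constants from Section \ref{sec2} are bounded
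independently of $\eps$.
\begin{enumerate}[(i)]
\item A problem satisfying Assumptions \ref{as1}--\ref{as3} on which, for the
parameters of Theorem \ref{thm1}, none of the first
$c\,\ub\,\eps^{-\kappa+\eta}$ iterates is an $\eps$ first-order solution.
\item A problem satisfying Assumptions \ref{as1} and \ref{as2} on which, for the
parameters of Theorem \ref{thm2}, at least $c\,\eps^{-\kappa_0+\eta}$ iterates
that are not $\eps$ first-order solutions occur before the test
$\|\nabla\Pen(x_k)\|\le\eps$ is first met.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $N=d$ and $b=1$ for (i), and $N=n$ and $b=2$ for (ii). Suppose first that
$N\ge2$. By Lemma \ref{lem:gadget}(a), we can fix $A_0\le h_0$ so that $A_0g_J$
and its first two derivatives have norm at most $1$ on $B(0,5)$, for every $J$.
Let $r=\theta^J$ be the smallest power of $\theta$ with
$r^{N-1}\ge2\eps/(c_2A_0)$ and $r^p\ge\eps^b$. Put
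\[
A=\frac{2\eps}{c_2r^{N-1}}\le A_0,\qquad G=Ag_J,\qquad h=A/\ub\le h_0 .
\]
On $B(0,5)$ we then have
\begin{equation}\label{Gder}
\|D^jG\|\le C\max\{1,\eps r^{1-j}\}\qquad(1\le j\le p+1).
\end{equation}
Also $\eps\le r\le C\max\{\eps^{1/(N-1)},\eps^{b/p}\}$. Hence the count in Lemma
\ref{lem:gadget}(b) satisfies
\begin{equation}\label{lower}
\frac{r^{2-2N+\eta}}h=\frac{c_2\ub}{2\eps}\,r^{1-N+\eta}
\ge c\,\ub\,\eps^{-1+\eta}\min\{\eps^{-1},\eps^{-b(N-1)/p}\}.
\end{equation}
Up to the index $I$ of that lemma, $\|\nabla G(y^i)\|\ge2\eps$.

Fix a smooth cutoff $\chi$ on $\R^n$ that equals $1$ on $B(0,4)$ and is
supported in the interior of $B(0,5)$. Fix also a smooth convex function
$\omega\ge0$ that vanishes on $B(0,5)$ and grows quadratically.

\smallskip
(i) Write $x=(y,w)\in\R^d\times\R^m$, and set
\[
f(x)=\chi(x)G(y)+\omega(x),\qquad F(x)=w+\omega(x)e_1,\qquad x_0=(-2e_1,0).
\]
By \eqref{Gder} and $r^p\ge\eps$, Assumptions \ref{as1} and \ref{as2} hold
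uniformly in $\eps$. The set $\mathcal S=\{\|F\|\le1\}$ is compact and contains
the iterates for small $\eps$. Suppose $J_F$ lost rank at a point of
$\mathcal S$. Then that point would minimize the convex function $w_1+\omega$
over $(y,w_1)$, with $w_2,\dots,w_m$ fixed. This minimum is at most $-4$, as the
choice $(y,w_1)=(0,-4)$ shows, which contradicts $\|F\|\le1$. So Assumption
\ref{as3} holds.

At $x=(y,0)$ with $\|y\|\le3$, we have $s(x,\ub)=(-\nabla G(y)/\ub,\,0)$. This
step stays in $B(0,4)$, and it is accepted because $\|\nabla^2G\|\le1\le\ub$. The
$y$-components of the iterates therefore form an $h$-sequence for $g_J$, and the
$w$-components stay zero up to index $I$. For $k\le I$ and every $\lambda$,
\[
\|\nabla f(x_k)+J_F(x_k)^T\lambda\|\ge\|\nabla G(y^k)\|\ge2\eps .
\]
Now \eqref{lower} proves (i) for $d\ge2$. For $d=1$, use the same $f$ and $F$
with $G(y)=-2\eps y$. Moving from $y=-2$ to $y=0$ then takes at least $\ub/\eps$
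iterations.

\smallskip
(ii) Start at $x_0=-2e_1$, and set $F=(F_1,0,\dots,0)$ with
\[
f(x)=\langle e_n,x\rangle+\omega(x),\qquad
F_1(x)=\eps\,\chi(x)\sqrt{2\big(G(x)-\langle e_n,x\rangle+7\big)}+\omega(x).
\]
The radicand is at least $2$ on $B(0,5)$, and $F$ vanishes on the sphere of
radius $5$. From \eqref{Gder} and $r^p\ge\eps^2$, we get
\[
\|D^jG\|\le C\max\{1,\eps^{1-2(j-1)/p}\}\le C\eps^{-j/(p+1)}
\qquad(1\le j\le p+1).
\]
For the last inequality, note that the exponents are affine in $j$, so it
suffices to compare them at $j=1$ and $j=p+1$. By the chain rule, the
derivatives of the square root up to order $p+1$ are $\Oh(\eps^{-1})$. Thus
Assumptions \ref{as1} and \ref{as2} hold uniformly in $\eps$.

On $B(0,4)$ we have $\Pen=G+7$ and $\|\rho J_F^TJ_F\|\le C$. For $\|x\|\le3$,
formula \eqref{step} then gives
\[
s:=s(x,\ub)=-(\nabla G(x)+\xi)/\ub,\qquad
\|\xi\|\le C\eps\|\nabla G(x)\|,\qquad\|s\|\le1 .
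\]
This step is accepted, since $\langle\nabla G(x),s\rangle\le-\ub\|s\|^2$ and
$\|\nabla^2G\|\le1$. For small $\eps$, the iterates are therefore an
$h$-sequence for $g_J$, and the test fails up to index $I$.

At the iterates counted in \eqref{lower}, $\nabla G=-\gamma e_1$ with
$\gamma=2\eps/c_2\le1$. There $\nabla f=e_n$, and $\nabla F_1$ is parallel to
$e_n+\gamma e_1$. Hence, for every $\lambda$,
\[
\|\nabla f+J_F^T\lambda\|\ge\gamma/\sqrt{1+\gamma^2}>\eps .
\]
Since $\ub=\eps^{-1}$, \eqref{lower} proves (ii).
\end{proof}

\noindent In particular, for $p=1$ and $d\ge2$, the exponent $5/2$ of \cite{EN}
is exact for the choice $\ub=\sqrt\rho$ made there.

\section{Conclusions}

We have determined the worst-case exponent of the LQP method on problems with
compact level sets, for every dimension and order of smoothness. It is
$\min\{2,1+(n-m-1)/p\}$ under LICQ with $\rho=\eps^{-1}$ and $\ub=1$. Without a
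constraint qualification, it is $\min\{3,2+2(n-1)/p\}$ with $\rho=\eps^{-2}$ and
$\ub=\sqrt\rho$.

\medskip
\noindent Two questions are left open. The constant from Lemma \ref{lem:sa} may
grow exponentially with the dimension, and it would be useful to identify
structured problems on which it is moderate. We also do not know whether a
smaller $\ub$ can improve the exponent in the absence of a constraint
qualification.

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:cover}.}
Let $L>0$ be a Lipschitz constant of $J_\Phi$. Split the set into $\Oh(1)$ parts
of diameter at most $\sigma'/(2L)$, and fix a point $\bar z$ in one part. Let
$\Pi$ be the orthogonal projector onto the span of the $N-q$ leading right
singular vectors of $J_\Phi(\bar z)$. For $z,z'$ in this part,
\[
\sigma'\|\Pi(z-z')\|\le\|J_\Phi(\bar z)(z-z')\|
\le2cr+\frac{\sigma'}2\|z-z'\| .
\]
It follows that $\|z-z'\|\le2\|(I-\Pi)(z-z')\|+4cr/\sigma'$. The image of the
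part under $I-\Pi$ is a bounded subset of a $q$-dimensional space, so it splits
into $\Oh(r^{-q})$ sets of diameter at most $r$. Their preimages in the part
have diameter $\Oh(r)$. Each preimage splits into $\Oh(1)$ sets of diameter at
most $r$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:step}.}
The equation in \eqref{opt} is the optimality condition for \eqref{model}. The
model is $\beta$-strongly convex and equals $\Pen(x)$ at $0$, so
\begin{equation}\label{sc}
f(x)+\langle\nabla f(x),s\rangle+\frac{\|\lambda\|^2}{2\rho}+\beta\|s\|^2
\le\Pen(x).
\end{equation}
We have $\Pen(x)-f(x)\le\Delta$ and
$|\langle\nabla f(x),s\rangle|\le(M_f^2+\beta\|s\|^2)/2$. These give the
inequality in \eqref{opt}. In particular, $x+s\in\mathcal B$.

The error $E=F(x+s)-\lambda/\rho$ satisfies $\|E\|\le H\|s\|^2/2$. Expanding
$\|F(x+s)\|^2$ and using \eqref{sc}, we obtain
\[
\Pen(x+s)\le\Pen(x)-\beta\|s\|^2+\frac H2\|s\|^2+\|\lambda\|\|E\|
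+\frac\rho2\|E\|^2 .
\]
Thus \eqref{suff} implies \eqref{descent}.

By \eqref{opt}, the right side of \eqref{suff} is at most
$H+HR\sqrt\rho+\rho H^2R^2/(4\beta)$. So every $\beta\ge H(1+2R)\sqrt\rho$ is
accepted. By induction, $P_k\le\alpha$ and no trial value exceeds
$\mu H(1+2R)\sqrt\rho$. If iteration $j$ has $i_j$ rejections, then
$\beta_{j+1}\ge\mu^{i_j-1}\beta_j$. Hence
$\sum_{j<k}i_j\le k+\log_\mu(\beta_k/\beta_0)$, which gives the number of
trials.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:beta}.}
Write $J=J_F(x_k)$. Eliminating $s$ from \eqref{step} and \eqref{opt} gives
\[
\lambda(x_k,\beta)=\Big(JJ^T+\frac\beta\rho I\Big)^{-1}
\big(\beta F(x_k)-J\nabla f(x_k)\big).
\]
Its norm is at most $\beta\|F(x_k)\|/\sigma^2+M_f/\sigma$. This is $\Oh(1)$ for
every trial value, because $\beta=\Oh(\sqrt\rho)$ and
$\|F(x_k)\|\le\sqrt{2\Delta/\rho}$.

Suppose iteration $k$ has a rejection. Then \eqref{suff} fails for
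$\beta_{k+1}/\mu$. Diagonalizing $J^TJ$ in \eqref{step} shows that
$\|s(x_k,\beta_{k+1}/\mu)\|\le\mu\|s_k\|$. Therefore, for some $C_1\ge1$,
\begin{equation}\label{rej}
\beta_{k+1}\le C_1(1+\rho\|s_k\|^2).
\end{equation}
Call $k$ \emph{large} if $\beta_{k+1}>2C_1\ub$. If $j$ is large and has a
rejection, then \eqref{rej} gives $\rho\|s_j\|^2\ge\beta_{j+1}/(2C_1)$. By
\eqref{descent},
\begin{equation}\label{pay}
\beta_{j+1}^2\le4C_1\rho\,(P_j-P_{j+1}).
\end{equation}
If $k$ is large and has no rejection, then $\beta_{k+1}=\beta_k/\mu$. In that
case $k\ge1$ and $k-1$ is large too. We can thus assign each large $k$ to the
last index $j\le k$ with a rejection. This index is large, and
$1<\beta_{k+1}=\mu^{j-k}\beta_{j+1}$. So at most
$1+\log_\mu\beta_{j+1}\le C\beta_{j+1}^2$ indices are assigned to $j$. Summing
\eqref{pay} and using \eqref{sum} shows that there are $\Oh(\rho)$ large
indices.\qed

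\medskip
\noindent\textbf{Proof of Lemma \ref{lem:res}.}
In regime (A), the first two conditions of regularity fail $\Oh(\eps^{-1})$
times, by Lemma \ref{lem:beta}. In regime (B), they always hold, by Lemma
\ref{lem:step}. By \eqref{sum}, the third condition fails at most
$2\Delta\rho/\ub^2$ times, and $\rho/\ub^2\le\eps^{-1}$ in both regimes.

For any $k$, let $z=(x_{k+1},\lambda_{k+1})$ and
\[
E=\nabla_\lambda\Lag(z)=F(x_{k+1})-F(x_k)-J_F(x_k)s_k .
\]
Lipschitz continuity and \eqref{opt} give
\[
\|E\|\le\frac H2\|s_k\|^2,\qquad
\|\nabla_x\Lag(z)\|\le(\beta_{k+1}+H+H\|\lambda_{k+1}\|)\|s_k\| .
\]
Direct computation gives
\[
P_{k+1}-\Lag(z)=\frac\rho2\|E\|^2,\qquad
\nabla\Pen(x_{k+1})=\nabla_x\Lag(z)+\rho J_F(x_{k+1})^TE .
\]
For fixed $\rho$, the sequences $\beta_k$ and $\lambda_k$ are bounded, and
$s_k\to0$ by \eqref{sum}. Hence $\nabla\Pen(x_k)\to0$.

At a regular iteration, these relations and $1\le\Lambda\le\ub$ give
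\eqref{res}. They also give
\[
\|\nabla\Pen(x_{k+1})\|\le C\big(\ub\|s_k\|+\rho\|s_k\|^2\big).
\]
If $\ub\|s_k\|\le\eps$, then
$\rho\|s_k\|^2\le(\rho\eps/\ub^2)\,\ub\|s_k\|\le\ub\|s_k\|$. The last claim
follows with $c_1=\min\{1,1/(2C)\}$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:count}.}
Fix $\bar x\in Z$. Let $\tilde f$ and $\tilde F$ be the Taylor polynomials of
degree $p$ of $f$ and $F$ at $\bar x$. On $Z$, their errors are at most
$Hr^{p+1}$, and the errors of their first derivatives are at most $Hr^p$. Define
the polynomial
\[
\tilde{\mathcal L}(x,\lambda)=\tilde f(x)+\langle\lambda,\tilde F(x)\rangle
-\frac1{2\rho}\|\lambda\|^2 .
\]
Let $k\in\mathcal I(t)$ with $x_{k+1}\in Z$, and put
$z=(x_{k+1},\lambda_{k+1})$. We combine \eqref{res} with
$\|\lambda_{k+1}\|\le\Gamma\Lambda$, $1\le\Lambda\le\ub$, $t\le r$ and
$\Lambda r^p\le\ub t$. This gives
\begin{align*}
r\|\nabla_x\tilde{\mathcal L}(z)\|&\le C(\ub tr+\Lambda r^{p+1})\le C\ub tr,\\
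\Lambda\|\nabla_\lambda\tilde{\mathcal L}(z)\|&\le C\Lambda(t^2+r^{p+1})
\le C\ub tr,\\
|P_{k+1}-\tilde{\mathcal L}(z)|&\le C(\ub t^2+\Lambda r^{p+1})\le C\ub tr .
\end{align*}
Now rescale, and set
$Q(a,a')=\tilde{\mathcal L}(\bar x+2ra,\,2\Gamma\Lambda a')$. This is a
polynomial of degree at most $p+1$. By the first two estimates, $z$ corresponds
to a point of
\[
A_{Q,\gamma}=\{u\in\R^{n+m}:\|u\|\le1,\ \|\nabla Q(u)\|\le\gamma\},
\qquad\gamma=C\ub tr .
\]
These sets form one semialgebraic family, whose parameters are $\gamma$ and the
coefficients of $Q$. So \eqref{intervals} holds with $\nu$ depending only on
$n+m$ and $p$. By the third estimate, the values $P_{k+1}$ under consideration
lie in $\nu$ intervals of length $C\ub tr$.

These values are well separated. Indeed, if $k<k'$ and $k'\in\mathcal I(t)$,
then \eqref{sum} gives
\[
P_{k+1}-P_{k'+1}\ge P_{k'}-P_{k'+1}\ge\ub t^2/8 .
\]
Their number is therefore at most $\nu(1+Cr/t)=\Oh(r/t)$.

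For semialgebraic data, no approximation is needed. Write
$\mathcal B=B(\bar x,D)$, and take
$Q(a,a')=\Lag(\bar x+2Da,\,2\Gamma\Lambda a')$. The derivatives of $f$ and $F$
are semialgebraic. Hence the sets $A_{Q,\gamma}$ form a semialgebraic family
with parameters $(\rho,\Lambda,\gamma)$. By \eqref{res}, we can take
$\gamma=C\ub t$. Then \eqref{intervals} places the values $P_{k+1}$,
$k\in\mathcal I(t)$, in $\Oh(1)$ intervals of length $\Oh(\ub t)$. The same
separation gives $|\mathcal I(t)|=\Oh(1/t)$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:gadget}.}
Put $\ell(y)=-\langle e_1,y\rangle$. We first build one function $g$ whose
gradient flow visits many small balls. We then insert rescaled copies into those
balls.

\smallskip
\noindent\emph{Step 1: a curve.}
Let $z_1,\dots,z_M$ be the points of $10\theta\mathbb Z^N$ in $B(0,1/4)$. Fix
$\theta\le1/16$ so small that $M\ge\theta^{-N+\eta}$. The balls
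$B(z_l,4\theta)$ are disjoint and lie in $B(0,1/2)$, so $M\theta^N\le8^{-N}$.

Choose a smooth embedded unit-speed curve $\zeta:\R\to\R^N$ as follows. It
arrives at $B(0,3/4)$ along the first coordinate axis, in direction $e_1$.
Inside this ball, it traverses every diameter
$[z_l-4\theta e_1,z_l+4\theta e_1]$ in direction $e_1$, and meets
$B(z_l,4\theta)$ nowhere else. It then leaves along the axis, again in direction
$e_1$. For $N=2$, such a curve is obtained by traversing the rows from left to
right and returning between rows. For $N\ge3$, the diameters can be joined by
disjoint arcs in general position.

Number the balls in the order visited. The \emph{links} are the $M+1$ arcs of
$\zeta$ from $-2e_1$ to $z_1-2\theta e_1$, from $z_l+2\theta e_1$ to
$z_{l+1}-2\theta e_1$, and from $z_M+2\theta e_1$ to $2e_1$.

\smallskip
\noindent\emph{Step 2: the function $g$.}
Choose a smooth $\psi:\R\to\R$ with $\psi'<0$, such that $\psi=\ell\circ\zeta$
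where $\|\zeta\|>3/4$, and $\psi'=-\theta^{N-1}$ on the diameters. This is
possible because the prescribed drop on the diameters is $8M\theta^N\le1/8$,
while the available drop is $3/2$. Choose a smooth $a\ge0$ that vanishes on the
diameters and where $\|\zeta\|>3/4$, and that satisfies
\begin{equation}\label{contract}
\int\frac{a(t)}{|\psi'(t)|}\,dt\ge\log\frac4\theta\qquad\text{on each link}.
\end{equation}
For $y$ near $\zeta$, let $t(y)$ be the parameter of the nearest point of the
curve, and let $u(y)$ be the distance to it. Prescribe
\[
g(y)=\begin{cases}
\psi(t(y))+a(t(y))\,u(y)^2&\text{in a thin closed tube around }\zeta,\\
\psi(t(z_l))+\theta^{N-1}\ell(y-z_l)&\text{on }B(z_l,3\theta),\\
\ell(y)&\text{for }\|y\|\ge1 .
\end{cases}
\]
These formulas are smooth on neighborhoods of the three closed sets and agree on
the overlaps. A partition of unity extends them to a smooth function on $\R^N$.

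\smallskip
\noindent\emph{Step 3: passage along a link.}
In the tube, $\nabla t$ is orthogonal to $\nabla(u^2)$, and
$\|\nabla(u^2)\|=2u$. Also $\|\nabla t\|=1$ on the curve. Along the flow
$\dot y=-\nabla g(y)$, we therefore have
\[
\dot u=-2a(t)u,\qquad\dot t=\big(|\psi'(t)|-a'(t)u^2\big)\|\nabla t\|^2 .
\]
Choose $\tau\le1/8$ so small that the closed $5\tau$-neighborhood $U$ of the
links has the following properties. It lies in the tube and in $B(0,3)$, it
avoids all the balls $B(z_l,\theta)$, and on it
$|\psi'|/2\le\dot t\le2|\psi'|$. Choose $c_2\in(0,1)$ with
$\|\nabla g\|\ge c_2$ on $U$.

Consider a flow line that starts within $2\tau$ of the initial point of a link.
Along it, $u$ does not increase, and $t$ reaches the final parameter of the link
in a uniformly bounded time. Until then, the line stays within $4\tau$ of the
link. Since $du/dt\le-au/|\psi'|$, inequality \eqref{contract} shows that it
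arrives within $2\tau\cdot\theta/4=\theta\tau/2$ of the final point.

An $h$-sequence for $g$ is Euler's scheme for this flow, with an error
$\Oh(h_0)$ in the vector field. By Gronwall's inequality, it stays within
$\Oh(h+h_0)$ of the flow over this bounded time. We can therefore fix
$h_0\le\tau/6$ such that the following holds for all $h\le h_0$:
\begin{itemize}
\item[$(*)$] An $h$-sequence for $g$ that starts within $2\tau$ of the initial
point of a link comes within $\theta\tau$ of its final point, and stays in $U$
until then.
\end{itemize}

\noindent\emph{Step 4: the recursion.}
Set $g_0=\ell$ and
\[
g_{J+1}(y)=g(y)+\theta^N\sum_{l=1}^M(g_J-\ell)\Big(\frac{y-z_l}\theta\Big).
\]
By induction, $g_J=\ell$ outside the unit ball. Thus $g_{J+1}=g$ outside the
balls $B(z_l,\theta)$, and
\begin{equation}\label{self}
g_{J+1}(y)=g(z_l)+\theta^Ng_J\Big(\frac{y-z_l}\theta\Big)
\qquad\text{on }B(z_l,3\theta).
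\end{equation}
For $j\ge1$, it follows that
\[
\sup\|D^jg_{J+1}\|\le\max\big\{\sup\|D^jg\|,\ \theta^{N-j}\sup\|D^jg_J\|\big\}.
\]
This proves (a) for $j\ge1$. The case $j=0$ follows from the case $j=1$, since
$g_J=\ell$ outside the unit ball.

We prove (b) by induction on $J$. For $J=0$, take $I=\lceil4/h\rceil$. For
$i\le I$, the point $y^i$ lies within $\tau+5h_0$ of $(ih-2)e_1$. Hence it stays
in $B(0,3)$, and $\|y^I-2e_1\|\le\tau+6h_0\le2\tau$. The other claims are
immediate.

Now consider an $h$-sequence for $g_{J+1}$, and let $r=\theta^J$. Since
$g_{J+1}=g$ near $U$, property $(*)$ applies to this sequence. It brings the
sequence within $\theta\tau$ of $z_1-2\theta e_1$. From that index on, by
\eqref{self}, the points $(y^i-z_1)/\theta$ form an $h\theta^{N-2}$-sequence for
$g_J$, and $h\theta^{N-2}\le h_0$. By the induction hypothesis, the sequence
stays in $B(z_1,3\theta)$ until it comes within $2\theta\tau$ of
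$z_1+2\theta e_1$. Then $(*)$ applies to the next link. Repeating this argument
for all $M$ balls, we end within $\theta\tau$ of $2e_1$.

Along the way, the gradient norm is at least $c_2$ on the links and at least
$c_2(\theta r)^{N-1}$ in the balls. The number of indices at which the gradient
equals $-(\theta r)^{N-1}e_1$ is at least
\[
M\,\frac{r^{2-2N+\eta}}{h\theta^{N-2}}\ge\frac{(\theta r)^{2-2N+\eta}}h .
\]
This completes the induction.\qed

\end{document}
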